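# Focused information criteria for time series with discontinuous spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The focused information criterion (FIC) for Gaussian locally stationary processes rests on a limit theorem of Hermansen and Hjort, which needs a smooth transfer function and a smooth trend. We prove such a theorem for transfer functions that have bounded variation in time and are measurable in frequency. One-sided limits or continuity are required only at frequencies used by the trend and at jumps that are to be estimated. The spectrum and the covariance eigenvalues must stay bounded away from zero and infinity. The trend may contain seasonal terms, breaks at known times, and covariates obeying a condition of Grenander's type. When a trend frequency meets a jump, the Fisher information involves a singular integral operator and is no longer determined by the time-varying spectral density. We also allow finitely many unknown jump frequencies. Under identifiability conditions, the maximum likelihood estimators of all submodels converge with all moments. The usual FIC risk formula is then correct for every smooth focus if and only if the trend gradient has no component at an estimated jump frequency.

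*Key words and phrases.* Fisher information, focused inference, limit experiment, locally stationary processes, seasonality, spectral jumps.

## 1. Introduction and summary

The FIC ranks candidate models by the estimated mean squared error of a chosen focus parameter (Claeskens & Hjort, 2003; Hjort & Claeskens, 2003). Time series versions include those of Claeskens et al. (2007) and Lohmeyer et al. (2019); see Claeskens & Hjort (2026) for a review. Our starting point is Theorem 9.3 of Hermansen & Hjort (2015), henceforth HH. Building on Dahlhaus (1996), it gives the normal limit of the score of a Gaussian locally stationary model under local misspecification. It assumes differentiability in both time and frequency. In their Section 10, HH sketch extensions to seasonal terms and known breaks. They leave open general regressors and spectra with jumps, in particular jumps at unknown frequencies.

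Other work covers separate parts of this ground. Dahlhaus & Polonik (2009) allow bounded variation in time, but their summability conditions force continuity in frequency. The likelihood theories of Chong & Mies (2025) and Takabatake et al. (2025) allow long memory, which we do not, but concern stationary series whose spectra are differentiable away from zero. Taniguchi (2008) treats unknown jumps in stationary Gaussian spectra and obtains non-normal limits for their estimators; see also Taniguchi & Xue (2024). The nonregular behaviour of a jump estimator is therefore known. Our subject is what the jumps do to the other parameters, and hence to the FIC.

There are three main results.

1. Under Assumption 3.1, which involves no differentiability in time or frequency, Theorem 3.3 gives the limit of the score, an explicit information matrix, and the limit of the likelihood process when jump frequencies are unknown. It contains the theorem of HH. Their information formula can fail by an arbitrarily large factor in this larger class (Example 3.5).
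2. Under the additional identifiability conditions of Assumption 4.1, Theorem 4.2 gives joint convergence of the submodel estimators, with all moments. Limiting risks are thus limits of actual risks.
3. Under the same conditions, Theorem 4.3 gives a necessary and sufficient condition for the FIC risk formula to survive estimation of the jumps.

Section 2 describes a simple case. Section 3 develops the limit experiment and Section 4 the FIC. Section 5 contains concluding remarks, and the technical lemmas are proved in the Appendix.

## 2. A seasonal term at the edge of a frequency band

Consider
$$Y_t=\gamma_1\cos(\lambda t)+\gamma_2\sin(\lambda t)+\epsilon_t,\qquad t=1,\dots,n,$$
with $\lambda\in(0,\pi)$ known and $\gamma=\delta/\sqrt n$. The noise is stationary and Gaussian, with spectral density $f_-$ for $|\omega|\le\alpha$ and $f_+$ otherwise. The two levels are known, positive and different. Suppose that the true edge is $\alpha=\lambda$.

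For a smooth spectrum, each $\sqrt n\,\widehat\gamma_i$ has limiting variance $4\pi f(\lambda)$. Here $f(\lambda)$ has no meaning. If the edge is known, Proposition 3.4 shows that its place is taken by the logarithmic mean
$$\bar f=\frac{f_--f_+}{\log f_--\log f_+}.\tag{2.1}$$
For example, $f_-=100f_+$ gives $\bar f\approx21.5f_+$. With focus $\gamma_1$, omitting the seasonal term lowers the limiting risk exactly when $\delta_1^2<4\pi\bar f$.

If the edge is unknown, it is estimated with error of order $1/n$. One might expect so small an error to be harmless, but Theorem 4.3 shows that the limit of $n\,\mathrm E|\widehat\gamma-\gamma|^2$ is then strictly larger than $8\pi\bar f$. A sinusoid observed $n$ times occupies a frequency interval of width about $1/n$, and the edge cannot be located more finely than that.

## 3. The limit experiment without smoothness

### 3.1. Background material and regularity conditions

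Let $\mathbb T=(-\pi,\pi]$, viewed as a circle. Inner products are conjugate-linear in the first argument. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $c,C$ for positive constants. For a function $A$ on $[0,1]\times\mathbb T$, Borel in its second argument, let $\|A\|_\infty=\sup|A|$ and
$$\|A\|_V=\|A\|_\infty+\sup_{u_0<\dots<u_k}\sum_i\sup_\omega|A(u_i,\omega)-A(u_{i-1},\omega)|.$$

The regular parameter $\eta=(\theta,\gamma)$ has dimension $d=p+q$ and lies in a compact rectangle $\Theta$. The narrow model is $\gamma=\gamma_0$. There are also $r\ge0$ unknown jump frequencies $\alpha_j\in\mathcal I_j$, where $\mathcal I_1<\dots<\mathcal I_r$ are disjoint compact subintervals of $(0,\pi)$. We fix interior points $\eta_0=(\theta_0,\gamma_0)$ and $\alpha^0=(\lambda_1,\dots,\lambda_r)$.

When exactly $j$ of the $\alpha_i$ lie below $|\omega|$, put
$$A(u,\omega)=A^j(u,\omega;\eta),\qquad A^\circ_{t,n}(\omega)=A^j(t/n,\omega;\eta)+R^j_{t,n}(\omega;\eta).$$
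All these functions are conjugated by $\omega\mapsto-\omega$, for $0<\omega<\pi$. Known jumps are simply part of the $A^j$. The observation $Y\in\mathbb R^n$ is Gaussian, with mean $m_n(\eta)$ and covariances
$$\Sigma_n(\eta,\alpha)_{s,t}=\int_{-\pi}^{\pi}e^{i\omega(s-t)}A^\circ_{s,n}(\omega)\overline{A^\circ_{t,n}(\omega)}\,d\omega.\tag{3.1}$$
Let $f=|A|^2$, and let $A_0,f_0$ be the values at $(\eta_0,\alpha^0)$. To describe trends, define for $\phi\in L^2$
$$(U_\lambda\phi)_t=\sqrt n\,e^{i\lambda t}\int_{(t-1)/n}^{t/n}\phi(u)\,du .$$

**Assumption 3.1.** Derivatives are with respect to $\eta$.

(i) The maps $\eta\mapsto A^j$ and $\eta\mapsto R^j_{t,n}$ are continuously differentiable in supremum norm. Uniformly on $\Theta$,
$$|A^j|\ge c,\qquad\|A^j\|_V+\|\nabla A^j\|_V\le C,\qquad\sum_{t\le n}\big(\|R^j_{t,n}\|_\infty^2+\|\nabla R^j_{t,n}\|_\infty^2\big)\to0 .$$

(ii) For large $n$, $\Sigma_n(\eta,\alpha)\ge cI$ for all $(\eta,\alpha)$.

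(iii) The $n\times d$ matrices $X_n(\eta)=n^{-1/2}\nabla m_n(\eta)$ are uniformly bounded in norm and equicontinuous in $\eta$.

(iv) There are a finite symmetric set $\Omega\subset\mathbb T$ containing all $\pm\lambda_j$, and functions $g_\lambda\in L^2([0,1];\mathbb C^d)$ with $g_{-\lambda}=\bar g_\lambda$, such that
$$X_n(\eta_0)=\sum_{\lambda\in\Omega}U_\lambda g_\lambda^{\rm t}+X_n'.$$
The rows $x_t^{\rm t}$ of $X_n'$, taken as zero outside $1\le t\le n$, satisfy
$$\sum_{t\le n}\phi(t/n)\,x_{t+k}x_t^{\rm t}\to\iint\phi(u)e^{ik\omega}\,dM(u,\omega)\tag{3.2}$$
for a matrix measure $M$, all integers $k$ and all continuous $\phi$.

(v) For each $u$, the limits $A_0(u,\lambda\pm)$ exist for $\lambda\in\Omega$, and $A^{j-1}(u,\cdot\,;\eta_0)$ and $A^j(u,\cdot\,;\eta_0)$ are continuous at $\lambda_j$. The measure $\operatorname{tr}M$ vanishes on $\{u\}\times\mathbb T$ and on $[0,1]\times(\Omega\cup\mathcal D_u)$, where $\mathcal D_u$ is the discontinuity set of $A_0(u,\cdot)$.

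*Remark 3.2.* Condition (ii) follows from (i) if $A$ does not depend on $u$, since then $\Sigma_n\ge\{2\pi\inf f-o(1)\}I$. Lemma 6.3 shows that it also follows from (i) if $A$ is continuous apart from finitely many jump frequencies. It cannot be dropped in general: if $A=1$ for $u\le\frac12$ and $A=e^{-i\omega}$ afterwards, two consecutive centred observations coincide.

The conditions of HH, with their uniformity understood to include the parameter, are thus the special case $r=0$, $\Omega=\{0\}$, $M=0$ with smooth $A$ and trend. Known breaks in the trend give a discontinuous $g_0$, and seasonal terms give further points of $\Omega$. Condition (3.2) is a time-localised form of the condition of Grenander (1954). By the ergodic theorem it holds, with $dM=du\,dF$, for almost every realisation of centred, stationary ergodic covariates with finite spectral measure $F$, scaled by $n^{-1/2}$.

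### 3.2. The limit experiment

Let $e_s(u)=e^{isu}$, and let $\Pi_s$ be the orthogonal projection of $L^2(\mathbb R)$ onto frequencies below $s$. For $\lambda\in\Omega$ write $A_\pm(u)=A_0(u,\lambda\pm)$, extended by zero outside $[0,1]$. With functions acting by multiplication, define on $L^2[0,1]$
$$K_{\lambda,s}=2\pi\{A_-\Pi_s\bar A_-+A_+(I-\Pi_s)\bar A_+\}.\tag{3.3}$$
Lemma 6.2 shows that $K_{\lambda,s}\ge cI$. Directly from the definition,
$$K_{\lambda,s}=e_sK_{\lambda,0}e_{-s},\qquad\partial_sK_{\lambda,s}\phi=e_sA_-\langle e_sA_-,\phi\rangle-e_sA_+\langle e_sA_+,\phi\rangle.\tag{3.4}$$

Let $\mathcal H$ be the real Hilbert space of pairs $(x,(\phi_\lambda)_{\lambda\in\Omega})$, with $x\in\mathbb R^d$, $\phi_\lambda\in L^2[0,1]$ and $\phi_{-\lambda}=\bar\phi_\lambda$. For $h\in\mathbb R^r$, let $K_h$ act as the identity on $\mathbb R^d$, as $K_{\pm\lambda_j,\pm h_j}$ in the coordinates $\pm\lambda_j$, and as $K_{\lambda,0}$ in the others. Put
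$$J_*=\frac1{4\pi}\iint\nabla\log f_0\,(\nabla\log f_0)^{\rm t}\,d\omega\,du+\frac1{2\pi}\iint\frac{dM}{f_0}.$$
Define $X:\mathbb R^d\to\mathcal H$ by $Xb=(J_*^{1/2}b,(g_\lambda^{\rm t}b)_\lambda)$, and let $J(h)=X^*K_h^{-1}X$. In particular,
$$J=J_{\rm wide}=J(0)=J_*+\sum_{\lambda\in\Omega}\int_0^1\bar g_\lambda\,(K_{\lambda,0}^{-1}g_\lambda)^{\rm t}\,du.\tag{3.5}$$
If there is no jump at $\lambda$, then $K_{\lambda,0}$ is multiplication by $2\pi f_0(u,\lambda)$. For $\Omega=\{0\}$ and $M=0$ we then recover the information matrix of HH.

For $v=(b,h)$, let $P_v$ be the law of $Y$ at $(\eta_0+b/\sqrt n,\alpha^0+h/n)$, and put $H_n(v)=\log dP_v/dP_0$. The data are generated by $P_\delta=P_{(b_0,0)}$, where $b_0=(0,\delta)$.

The limit observation is a linear Gaussian process $W$ on $\mathcal H$ with
$$\mathrm EW(\phi)=\langle Xb_0,\phi\rangle,\qquad\operatorname{Cov}\{W(\phi),W(\phi')\}=\langle\phi,K_0\phi'\rangle .$$
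We extend $W$ complex-linearly. Let $\psi_{j\pm}=K_{\lambda_j,0}^{-1}A_\pm$, placed in coordinate $\lambda_j$, and let $\kappa_j=\langle A_-,\psi_{j-}\rangle-\langle A_+,\psi_{j+}\rangle$. Define $Z(h)$ by $b^{\rm t}Z(h)=W(K_h^{-1}Xb)$, and set
$$H(b,h)=b^{\rm t}Z(h)-\tfrac12b^{\rm t}J(h)b+\sum_{j=1}^r\int_0^{h_j}\big\{|W(e_s\psi_{j-})|^2-|W(e_s\psi_{j+})|^2-\kappa_j\big\}\,ds.\tag{3.6}$$
By (3.4), $K_h$ is real-analytic in $h$. The Gaussian fields in (3.6) therefore have smooth versions, which we use throughout.

**Theorem 3.3.** *Suppose Assumption 3.1 holds. Let $\ell_n$ be the log-likelihood and $nJ_n$ the Fisher information for $\eta$.*

*(a) If $\eta_n\to\eta_0$, then $J_n(\eta_n,\alpha^0+h/n)\to J(h)$, locally uniformly in $h$. Under $P_\delta$,*
$$Z_n=n^{-1/2}\nabla_\eta\ell_n(\eta_0,\alpha^0)\to_d\begin{pmatrix}J_{01}\delta\\J_{11}\delta\end{pmatrix}+N_d(0,J),$$
*where $J_{01},J_{11}$ are the blocks of (3.5) in the $\gamma$ columns.*

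*(b) Under $P_\delta$, $H_n\to_dH$ in the topology of uniform convergence on compact sets.*

*(c) If conditions (i) and (iii) also hold for second derivatives, then $-\nabla_\eta^2\ell_n(\bar\eta_n,\alpha^0)/n\to J$ in $P_\delta$-probability whenever $\bar\eta_n\to\eta_0$ in $P_\delta$-probability.*

*Proof.* Write $\Sigma_h=\Sigma_n(\eta_0,\alpha^0+h/n)$, $y=Y-m_n(\eta_0)$ and $\partial_i=\partial/\partial\eta_i$. We first take $\delta=0$.

*The information.* We have
$$(J_n)_{ik}=\frac1{2n}\operatorname{tr}(\Sigma_n^{-1}\partial_i\Sigma_n\,\Sigma_n^{-1}\partial_k\Sigma_n)+(X_n^{\rm t}\Sigma_n^{-1}X_n)_{ik}.$$
By Lemma 6.1 we may replace $\eta_n$ by $\eta_0$. The same lemma shows that the first term differs from its value at $h=0$ by $O(|h|/n)$, and that the second is Lipschitz in $h$, uniformly in $n$. Lemma 6.2 then gives the limit $J(h)$.

*The score.* The scaled score at $(0,h)$ is $Z_n(h)=Z_n^{\rm cov}(h)+X_n^{\rm t}\Sigma_h^{-1}y$, where
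$$Z^{\rm cov}_{n,i}(h)=\frac1{2\sqrt n}\big\{y^{\rm t}\Sigma_h^{-1}\partial_i\Sigma_h\,\Sigma_h^{-1}y-\operatorname{tr}(\Sigma_h^{-1}\partial_i\Sigma_h)\big\}.$$
The matrices here differ from those at $h=0$ by $O(1)$ in trace norm. Hence $Z_n^{\rm cov}(h)-Z_n^{\rm cov}(0)\to0$ in $L^1(P_0)$.

Put $Z_n^*=Z_n^{\rm cov}(0)+X_n'^{\,\rm t}\Sigma_0^{-1}y$. Lemma 6.2 gives
$$b^{\rm t}Z_n(h)=b^{\rm t}Z_n^*+\sum_\lambda y^{\rm t}U_\lambda(K_h^{-1}Xb)_\lambda+o_P(1).\tag{3.7}$$
Consider a real linear combination of the components of $Z_n^*$ and of real and imaginary parts of variables $y^{\rm t}U_\lambda\phi$. It has the form $\varepsilon^{\rm t}B\varepsilon-\operatorname{tr}B+a^{\rm t}\varepsilon$, with $\varepsilon$ standard normal, $\|B\|=O(n^{-1/2})$ and $\|B\|_F+|a|=O(1)$. Its cumulant of order $k\ge3$ is $O(\|B\|^{k-2})$, so it is asymptotically normal.

The covariances are given by Lemma 6.2. The variables $y^{\rm t}U_\lambda\phi$ converge jointly to the $\lambda$ coordinates of $W$, and $Z_n^*$ converges to an independent $N(0,J_*)$ vector. Thus $Z_n(h)\to_dZ(h)$, jointly with these variables and for any finite set of $h$.

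*The likelihood in $b$.* Under $P_{(0,h)}$, put $\varepsilon=\Sigma_h^{-1/2}y$ and
$$\Delta=\Sigma_h^{-1/2}\Sigma_n(\eta_0+b/\sqrt n,\alpha^0+h/n)\Sigma_h^{-1/2}-I,\qquad a=\Sigma_h^{-1/2}\{m_n(\eta_0+b/\sqrt n)-m_n(\eta_0)\}.$$
Since $\|\Delta\|=O(n^{-1/2})$ and $|a|=O(1)$, expansion of the Gaussian density gives
$$H_n(b,h)-H_n(0,h)=\tfrac12(\varepsilon^{\rm t}\Delta\varepsilon-\operatorname{tr}\Delta)+a^{\rm t}\varepsilon-\tfrac14\operatorname{tr}\Delta^2-\tfrac12|a|^2+o_P(1).$$
Linearising $\Delta$ and $a$ in $b$ causes errors $o(1)$ in Frobenius and Euclidean norm. The right side is therefore $b^{\rm t}Z_n(h)-\frac12b^{\rm t}J(h)b+o_P(1)$. By Lemma 6.4, $P_{(0,h)}$ and $P_0$ are mutually contiguous, so this also holds under $P_0$.

*The likelihood in $h$.* By (6.2), for almost every $s\in[0,1]$,
$$\frac{d}{ds}H_n(0,sh)=\sum_jh_j\big\{|y^{\rm t}\Sigma_{sh}^{-1}w_{j-}|^2-|y^{\rm t}\Sigma_{sh}^{-1}w_{j+}|^2-w_{j-}^*\Sigma_{sh}^{-1}w_{j-}+w_{j+}^*\Sigma_{sh}^{-1}w_{j+}\big\}.$$
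The continuity in condition (v) is uniform in $u$, by the step approximation in Lemma 6.1. Hence $w_{j\pm}=U_{\lambda_j}(e_{sh_j}A_\pm)+o(1)$ in norm. Lemma 6.2 and (3.4) give
$$\Sigma_{sh}^{-1}w_{j\pm}=U_{\lambda_j}(e_{sh_j}\psi_{j\pm})+o(1).$$
By dominated convergence, $H_n(0,h)$ is within $o(1)$ in $L^1(P_0)$ of the sum in (3.6), with $W(\cdot)$ replaced by $y^{\rm t}U_{\lambda_j}(\cdot)$. The maps $s\mapsto e_s\psi_{j\pm}$ are continuous in $L^2$, so Riemann sums approximate these integrals in $L^1$, uniformly in $n$. This proves finite-dimensional convergence of $H_n$ to $H$, jointly with $Z_n$.

*Tightness.* Take a box $\mathcal B$ and an integer $k>d+r$. By Lemma 6.4,
$$\mathrm E_0\int_{\mathcal B}\big(e^{H_n}+|\nabla_ve^{H_n/k}|^k\big)\,dv=\int_{\mathcal B}\big(1+k^{-k}\mathrm E_v|\nabla_vH_n(v)|^k\big)\,dv\le C.$$
Morrey's embedding $W^{1,k}(\mathcal B)\subset C(\mathcal B)$ is compact, so $e^{H_n/k}$ is tight. Its limit is continuous and strictly positive, and taking logarithms proves (b) for $\delta=0$.

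*General $\delta$.* By Le Cam's third lemma, the limit law is tilted by $\exp\{b_0^{\rm t}Z(0)-\frac12b_0^{\rm t}Jb_0\}$. This leaves the covariance of $W$ unchanged and gives $W(\phi)$ the mean $\langle Xb_0,\phi\rangle$. Parts (a) and (b) follow.

*The Hessian.* With $z=Y-m_n(\eta)$, each entry of $-\nabla_\eta^2\ell_n/n$ has the form
$$n^{-1}\operatorname{tr}B_1+n^{-1}z^{\rm t}B_2z+n^{-1/2}a^{\rm t}z+(X_n^{\rm t}\Sigma_n^{-1}X_n)_{ik}.$$
Here $B_1,B_2,a$ are bounded in norm and asymptotically equicontinuous in $\eta$. Since $|y|^2/n=O_P(1)$, we may replace $\bar\eta_n$ by $\eta_0$. The entry then has $P_0$-mean $(J_n)_{ik}$ and variance $O(1/n)$. Contiguity gives (c). ∎

### 3.3. The information at a jump

The operator (3.3) can be inverted explicitly on constants when the one-sided limits do not depend on time. The resulting logarithmic mean is known from the asymptotics of Christoffel functions (Foulquié Moreno et al., 2011; Nevai & Totik, 2015; Danka, 2015). We include a short derivation by Carleman's classical method.

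**Proposition 3.4.** *Let $A_\pm$ be constant, with $f_\pm=|A_\pm|^2$ different, and put $\beta=(2\pi)^{-1}\log(f_-/f_+)$. With $\bar f$ as in (2.1),*
$$(K_{\lambda,0}^{-1}1)(u)=\frac{\{u/(1-u)\}^{i\beta}}{2\pi\sqrt{f_-f_+}},\qquad\langle1,K_{\lambda,0}^{-1}1\rangle=\frac1{2\pi\bar f}.$$

*Proof.* Let $\rho(u)=\{u/(1-u)\}^{i\beta}$ on $(0,1)$, and zero elsewhere. The function $\{z/(z-1)\}^{i\beta}-1$ is analytic off $[0,1]$ and belongs to the Hardy space $H^2$ of both half-planes. On $(0,1)$ its upper and lower boundary values are $e^{\pi\beta}\rho-1$ and $e^{-\pi\beta}\rho-1$.

Their difference $\phi=2\sinh(\pi\beta)\rho$ therefore satisfies $(I-\Pi_0)\phi=e^{\pi\beta}\rho-1$ and $\Pi_0\phi=1-e^{-\pi\beta}\rho$ on $(0,1)$. By the choice of $\beta$, $K_{\lambda,0}\phi=2\pi(f_--f_+)$. Finally, $2\sinh(\pi\beta)=(f_--f_+)/\sqrt{f_-f_+}$ and $\int\rho=\pi\beta/\sinh(\pi\beta)$. ∎

In Section 2 we have $g_\lambda=(1/2,-i/2)^{\rm t}$ and $J_*=0$, so $J=(4\pi\bar f)^{-1}I_2$.

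*Example 3.5.* Take the constant trend $\gamma$ and $A(u,\omega)=(2\pi)^{-1/2}\exp(i\varsigma u\operatorname{sgn}\omega)$, with $\varsigma>0$ fixed. Assumption 3.1 holds by Lemma 6.3. The time-varying spectral density is $1/(2\pi)$, as for standard white noise, so the formula of HH would give $J=1$. However, $K_{0,0}=I-(\Pi_\varsigma-\Pi_{-\varsigma})$ on $L^2[0,1]$, and by Cauchy–Schwarz
$$J=\langle1,K_{0,0}^{-1}1\rangle\ge\langle1,K_{0,0}1\rangle^{-1}\to\infty\qquad(\varsigma\to\infty).$$
No formula involving only $f_0$ and the trend can therefore hold throughout our class.

## 4. Submodel estimators and the FIC

### 4.1. Convergence of the estimators

For $S\subset\{1,\dots,q\}$, let $(\widehat\eta_S,\widehat\alpha_S)$ maximise $\ell_n$ subject to $\gamma_i=\gamma_{0,i}$ for $i\notin S$. All candidate models estimate $\theta$ and $\alpha$.

**Assumption 4.1.** The matrix $J$ is positive definite. At each $\lambda_j$, $|A_-|\ne|A_+|$ on a set of positive measure. For every $(\eta,\alpha)\ne(\eta_0,\alpha^0)$,
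$$\iint(f-f_0)^2\,d\omega\,du+\liminf_n n^{-1}|m_n(\eta)-m_n(\eta_0)|^2>0.$$

Since $cI\le K_h\le CI$, the matrices $J(h)$ are then positive definite uniformly in $h$.

We shall need the effect on $H$ of a shift of $W$. Let $H^\phi$ be (3.6) with $W$ replaced by $W+\langle\phi,\cdot\rangle$, and put $B_h=K_0^{-1}-K_h^{-1}$. Integrating $\partial K^{-1}=-K^{-1}(\partial K)K^{-1}$ and using (3.4), we find
$$H^\phi(b,h)=H(b,h)+W(B_h\phi)+\langle\phi,K_h^{-1}Xb\rangle+\tfrac12\langle\phi,B_h\phi\rangle.\tag{4.1}$$

**Theorem 4.2.** *Suppose Assumptions 3.1 and 4.1 hold. For each $S$, the field $H$ almost surely has a unique maximiser $(\widehat b_S,\widehat h_S)$ subject to $b_{p+i}=0$ for $i\notin S$. Under $P_\delta$,*
$$\big(\sqrt n(\widehat\eta_S-\eta_0),\ n(\widehat\alpha_S-\alpha^0)\big)\to_d(\widehat b_S,\widehat h_S),$$
*jointly in $S$ and with convergence of all moments.*

*Proof.* Every submodel contains $v=0$, where $H_n=0$. By Lemma 6.5, the rescaled estimators have exponential tails under $P_0$, uniformly for large $n$. Lemma 6.4 and Hölder's inequality carry this over to $P_\delta$.

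Passing to the limit in Lemma 6.5 shows that, almost surely, $H\le-1$ outside some ball. This holds for every $\delta$, since the limit laws are equivalent. Maximisers thus exist. Once they are shown to be unique, Theorem 3.3, the argmax theorem and uniform integrability complete the proof. For fixed $h$ the field is strictly concave in $b$, so we need only exclude two maximisers with $h\ne h'$.

*First, $K_h-K_{h'}$ has infinite rank.* Suppose $h_j<h_j'$, and put $\varrho=A_+/A_-$ at $\lambda_j$. Up to sign and invertible multiplications, the operator in that coordinate has kernel
$$k(u-u')\{1-\varrho(u)\overline{\varrho(u')}\},\qquad k(x)=\int_{h_j}^{h_j'}e^{isx}\,ds.$$
If its rank is $N<\infty$, all minors of order $N+1$ vanish at continuity points of $\varrho$. Thus $N+1$ columns, taken at distinct such points $u_i$, are linearly dependent. This gives $F_1=\varrho F_2$ at the continuity points, with $F_1,F_2$ entire and $F_1(u)=\sum_i c_ik(u-u_i)\not\equiv0$.

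It follows that the real-analytic kernel
$$k(u-u')\{F_2(u)\overline{F_2(u')}-F_1(u)\overline{F_1(u')}\}$$
has vanishing minors of order $N+1$ on the whole real line. At the points $u+2\pi l/(h_j'-h_j)$, $l=0,\dots,N$, its matrix is diagonal, with entries proportional to the values of $|F_2|^2-|F_1|^2$. By Assumption 4.1 this analytic function is not identically zero. The determinant is therefore nonzero for all but countably many $u$, a contradiction.

*Next, two maximisers must satisfy too many equations.* For fixed $\phi\ne0$, Gaussian regression on $W(K_0^{-1}\phi)$ gives $W=W^\circ+\xi\langle\phi,\cdot\rangle$, with $\xi$ normal and independent of $W^\circ$. The maximum of $H$ over a ball in the submodel is locally Lipschitz in $\xi$. It is therefore almost surely differentiable at the realised $\xi$, and all maximisers give the same derivative.

Apply this to all balls of integer radius and all $\phi$ in a countable dense set. By (4.1), any two maximisers satisfy
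$$W\{(K_{h'}^{-1}-K_h^{-1})\phi\}+\langle\phi,K_h^{-1}Xb-K_{h'}^{-1}Xb'\rangle=0$$
for all these $\phi$. By the rank statement, near any $(b,h,b',h')$ with $h\ne h'$ we can select $2(d+r)+1$ of the left sides that have a nonsingular joint normal law. By Lemma 6.6 they almost surely have no common zero there. Countably many such neighbourhoods cover the set $h\ne h'$. ∎

### 4.2. When the FIC formula is correct

Let the focus $\mu(\eta,\alpha)$ be continuously differentiable. Put $\mu_{\rm true}=\mu(\eta_0+b_0/\sqrt n,\alpha^0)$ and $\widehat\mu_S=\mu(\widehat\eta_S,\widehat\alpha_S)$. With $\pi_S$ the coordinate projection onto $S$ and $J$ as in (3.5), define
$$Q=(J_{11}-J_{10}J_{00}^{-1}J_{01})^{-1},\qquad G_S=\pi_S^{\rm t}(\pi_SQ^{-1}\pi_S^{\rm t})^{-1}\pi_SQ^{-1},$$
$$\nu=J_{10}J_{00}^{-1}\nabla_\theta\mu-\nabla_\gamma\mu,\qquad\tau_0^2=\nabla_\theta\mu^{\rm t}J_{00}^{-1}\nabla_\theta\mu,$$
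with derivatives taken at $(\eta_0,\alpha^0)$. The risk formula behind the FIC is
$$\operatorname{mse}(S,\delta)=\tau_0^2+\nu^{\rm t}G_SQG_S^{\rm t}\nu+\nu^{\rm t}(I-G_S)\delta\delta^{\rm t}(I-G_S)^{\rm t}\nu.\tag{4.2}$$
Call the model *resonant* if $g_{\lambda_j}\ne0$ for some $j$. A model with only known jumps is never resonant in this sense.

**Theorem 4.3.** *Suppose Assumptions 3.1 and 4.1 hold.*

*(a) If the model is not resonant, then for every $\mu$, $S$ and $\delta$,*
$$\sqrt n(\widehat\mu_S-\mu_{\rm true})\to_d\Lambda_0+\nu^{\rm t}(\delta-G_SD),\qquad n\,\mathrm E_\delta(\widehat\mu_S-\mu_{\rm true})^2\to\operatorname{mse}(S,\delta),$$
*where $\Lambda_0\sim N(0,\tau_0^2)$ and $D\sim N_q(\delta,Q)$ are independent.*

*(b) If the model is resonant, the mean squared error matrix of $\widehat\eta_{\rm wide}$, multiplied by $n$, converges to $J^{-1}+\Gamma$. Here $\Gamma$ is nonnegative definite, nonzero and independent of $\delta$. Hence (4.2) is strictly too small for the wide model when the focus is a suitable coordinate of $\eta$.*

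*Proof.* (a) Without resonance, $Z(h)=Z$ and $J(h)=J$ do not depend on $h$. Thus $\widehat b_S$ maximises $b^{\rm t}Z-\frac12b^{\rm t}Jb$ in the submodel. Let $D$ be the $\gamma$ part of $J^{-1}Z$. As in Hjort & Claeskens (2003), block inversion gives
$$\widehat b_S=\big(J_{00}^{-1}(Z_\theta-J_{01}G_SD),\ G_SD\big).$$
Take $\Lambda_0=\nabla_\theta\mu^{\rm t}J_{00}^{-1}(Z_\theta-J_{01}\delta)$, which is independent of $D$. Theorem 4.2 and the delta method give the limit law, since $\sqrt n(\widehat\alpha_S-\alpha^0)\to_P0$. The second moments converge because $\mu$ is Lipschitz.

(b) Put $a=J^{-1}Z(0)\sim N(b_0,J^{-1})$ and
$$W'(\phi)=W(\phi)-\langle Xa,\phi\rangle=W(\phi-K_0^{-1}XJ^{-1}X^*\phi).$$
This process is centred and independent of $a$, and its law does not involve $\delta$. With $\mathcal X$ the range of $X$, the variable $W'(\phi)$ is degenerate exactly when $\phi\in K_0^{-1}\mathcal X$.

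Let $H'$ be (3.6) formed from $W'$. By (4.1),
$$H(b,h)=H'(b-a,h)+\tfrac12a^{\rm t}Ja.$$
Hence $\widehat b_{\rm wide}=a+T$, where $(T,\widehat h)$ maximises $H'$ and is independent of $a$. Theorem 4.2 gives the stated limit with $\Gamma=\mathrm E\,TT^{\rm t}$. It remains to prove that $\Pr(T\ne0)>0$.

We use the following consequence of the Riemann–Lebesgue lemma. If $\mathcal E,\mathcal E'$ are finite-dimensional subspaces of $L^2[0,1]$, then
$$e_s\mathcal E\cap\mathcal E'=\{0\}\quad\text{for all large }|s|.\tag{4.3}$$
Note also that at each $\lambda_j$, either $A_-$ and $A_+$ are linearly independent, or $A_+=c_jA_-$ with $|c_j|\ne1$.

*Step 1: for some $b^*$, the variable $\zeta(h)=W'(K_h^{-1}Xb^*)$ has positive variance for almost every $h$.* The variance is real-analytic in $h$. If the claim fails, then $K_h^{-1}\mathcal X\subset K_0^{-1}\mathcal X$ for all $h$, with equality by dimension. So $K_hw\in\mathcal X$ for all $h$ and all $w\in K_0^{-1}\mathcal X$, and therefore $(\partial K_h/\partial h_j)w\in\mathcal X$.

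By (3.4) and (4.3), this derivative vanishes for large $h_j$. In either of the two cases just noted, we get $\langle e_sA_-,w_{\lambda_j}\rangle=0$ for large $s$. This is an entire function of $s$, so $w_{\lambda_j}=0$. As this holds for all $w$ and $j$, every $g_{\lambda_j}$ vanishes, contrary to resonance.

*Step 2: for some $\rho<\infty$, $\Pr(T=0,\ \min_j|\widehat h_j|>\rho)=0$.* Let $z(h)$ be the complex vector of the variables $z_{j\pm}=W'(e_{h_j}\psi_{j\pm})$, omitting $z_{j+}$ when $A_+=c_jA_-$. By (4.3), there is a $\rho$ such that the real and imaginary parts of $z(h)$ have a nonsingular normal law on $O=\{h:\min_j|h_j|>\rho\}$.

If $T=0$, then $(0,\widehat h)$ is a stationary point of $H'$. Thus $\zeta(\widehat h)=0$ and $F(\widehat h)=0$, where
$$F_j=|z_{j-}|^2-|z_{j+}|^2-\kappa_j\quad\text{or}\quad F_j=(1-|c_j|^2)|z_{j-}|^2-\kappa_j .$$
Locally uniformly on $O$, the density of $z(h)$ is bounded by a multiple of an isotropic normal density. Under the latter, the squared moduli are exponential, the phases are uniform, and all are independent. Hence $\Pr(|F(h)|\le\epsilon)\le C\epsilon^r$, locally uniformly.

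Now fix $h\in O$ with $\operatorname{Var}\zeta(h)>0$. Write $\zeta=\operatorname{Re}\sum_lk_lz_l+\sigma N$, with $N$ standard normal and independent of $z$. We claim that
$$\Pr(|F|\le\epsilon,\ |\zeta|\le\epsilon)=o(\epsilon^r).\tag{4.4}$$
If $\sigma>0$, the probability is $O(\epsilon^{r+1})$. Otherwise some $k_l\ne0$, and we may calculate under the isotropic law.

The part of the event with $|z_l|\le\epsilon^{3/4}$ has probability $O(\epsilon^{3/2}\epsilon^{r-1})$, using the $r-1$ components of $F$ that do not involve $z_l$. On the remaining part, condition on everything except the phase of $z_l$. The conditional probability of $|\zeta|\le\epsilon$ is then $O\{(\epsilon/|z_l|)^{1/2}\}=O(\epsilon^{1/8})$. This proves (4.4). By Step 1 and Lemma 6.6, $(F,\zeta)$ almost surely has no zero in $O$.

*Step 3: $\Pr(\widehat h\in O)>0$.* Choose $x>0$ so that the bound of Lemma 6.5 is at most $\frac12$. Let $h^*$ have all coordinates equal to $\rho+2x$. The event
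$$|n(\widehat\alpha_{\rm wide}-\alpha^0)-h^*|\le x$$
has $P_{(0,h^*)}$-probability at least $\frac12$ for large $n$. By contiguity, its $P_0$-probability stays bounded away from zero. Theorem 4.2 and the portmanteau theorem give $\Pr(|\widehat h-h^*|\le x)>0$. Together with Step 2, this shows that $\Pr(T\ne0)>0$. ∎

In the nonresonant case the criterion is computed in the usual way. Estimate $J$ by $J_n(\widehat\eta_{\rm wide},\widehat\alpha_{\rm wide})$ and the focus gradient by plug-in; both estimates are consistent by Theorems 3.3 and 4.2. With $D_n=\sqrt n(\widehat\gamma_{\rm wide}-\gamma_0)$, put
$$\operatorname{FIC}(S)=\widehat\tau_0^2+\widehat\nu^{\rm t}\widehat G_S\widehat Q\widehat G_S^{\rm t}\widehat\nu+\widehat\nu^{\rm t}(I-\widehat G_S)(D_nD_n^{\rm t}-\widehat Q)(I-\widehat G_S)^{\rm t}\widehat\nu.$$
Since $D_n\to_dD$, this converges in law to a variable whose mean is the limiting risk (4.2).

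## 5. Concluding remarks

*A. Risks under resonance.* Theorem 4.2 identifies every limiting submodel risk as $\mathrm E\{\nabla_\eta\mu^{\rm t}(\widehat b_S-b_0)\}^2$, also in the resonant case. We have not obtained a closed form for $\Gamma$, or an unbiased estimator of these risks.

*B. Model averaging.* In the nonresonant case, consider averages of the $\widehat\mu_S$ whose weights are bounded, almost everywhere continuous functions of $D_n$ and sum to one. Their risks also converge, by the joint convergence and moment bounds of Theorem 4.2.

*C. Scope.* The proofs use Gaussianity and eigenvalues bounded away from zero and infinity. They do not cover long memory, jump frequencies that move with time, or breaks at unknown times.

## 6. Appendix

Let $\mathcal F(a)$ be the convolution operator on $\ell^2(\mathbb Z)$ that multiplies $\widehat x(\omega)=\sum_tx_te^{-i\omega t}$ by $a(\omega)$. For an interval $I$, let $\chi_I$ be the projection onto the indices $1\le t\le n$ with $t/n\in I$. Define
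$$(\operatorname{Op}(A)x)_t=\{\mathcal F(A(t/n,\cdot))x\}_t,\qquad1\le t\le n,$$
and similarly for arrays. Then $\Sigma_n=2\pi\operatorname{Op}(A^\circ)\operatorname{Op}(A^\circ)^*$. We write $x_n\sim x_n'$ when $|x_n-x_n'|\to0$.

**Lemma 6.1.** *For every $A$ with $\|A\|_V<\infty$,*
$$\|\operatorname{Op}(A)\|\le2(\|A\|_\infty\|A\|_V)^{1/2}.\tag{6.1}$$
*The function $A$ is a uniform limit of step functions $\sum_k1_{I_k}(u)A(u_k,\omega)$, and the corresponding operators converge in norm, uniformly in $n$.*

*Under Assumption 3.1(i), $\Sigma_n$ and $\partial_i\Sigma_n$ are bounded and asymptotically equicontinuous in $\eta$, in operator norm and uniformly in $\alpha$. The terms involving $R$ tend to zero in that norm. Both matrices are Lipschitz in $n\alpha$ in trace norm, uniformly in $n$, and almost everywhere*
$$n^{-1}\partial\Sigma_n/\partial\alpha_j=2\operatorname{Re}(w_{j-}w_{j-}^*-w_{j+}w_{j+}^*).\tag{6.2}$$
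*Here $w_{j+}$ has entries $n^{-1/2}e^{i\alpha_jt}\{A^j(t/n,\alpha_j)+R^j_{t,n}(\alpha_j)\}$, and $w_{j-}$ is the same with superscript $j-1$. Under Assumption 3.1(ii), the boundedness, equicontinuity and Lipschitz statements also hold for $\Sigma_n^{-1}$.*

*Proof.* Cut $1,\dots,n$ greedily into blocks within which the variation of $A$ is at most $\|A\|_\infty$. There are at most $\|A\|_V/\|A\|_\infty$ blocks. Within a block, write $A(t/n,\cdot)$ as its initial value plus successive increments. Each term contributes a projection times a convolution, so the block has norm at most $2\|A\|_\infty$. The blocks have orthogonal ranges, which gives (6.1).

A function of bounded variation with values in a Banach space is a uniform limit of step functions, some steps possibly being single points. Choosing $u_k\in I_k$ keeps $\|\cdot\|_V$ bounded, so (6.1) applies to the differences.

The statements about $\eta$ follow from (6.1) and $\|\operatorname{Op}(R)\|^2\le\sum_t\|R_{t,n}\|_\infty^2$. Formula (6.2) comes from differentiating the band limits in (3.1). Its vectors are bounded, as are their $\eta$ derivatives, which gives the trace norm bounds. For inverses, use $B^{-1}-B'^{-1}=B^{-1}(B'-B)B'^{-1}$. ∎

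The next lemma takes the place of the trace approximations of Dahlhaus (1996). Its use of $M$ is in the spirit of the defect measures of Gérard (1991).

**Lemma 6.2.** *Suppose Assumption 3.1 holds, and fix $h$.*

*(i) Let $K$ be the $\lambda$ coordinate of $K_h$. Then $K\ge cI$, with $c$ independent of $h$, and $\Sigma_h^{\pm1}U_\lambda\phi\sim U_\lambda K^{\pm1}\phi$ for $\phi\in L^2[0,1]$. Moreover,*
$$\langle U_\lambda\phi,U_{\lambda'}\phi'\rangle\to1_{\lambda=\lambda'}\langle\phi,\phi'\rangle,\qquad X_n'^{\,\rm t}U_\lambda\phi\to0 .$$

*(ii) $\Sigma_h^{-1}X_n'\sim\Sigma_0^{-1}X_n'$, and $X_n'^{\,\rm t}\Sigma_0^{-1}X_n'\to(2\pi)^{-1}\iint dM/f_0$.*

*(iii) For every $(\eta,\alpha)$,*
$$\frac1n\operatorname{tr}(\Sigma_0^{-1}\partial_i\Sigma_0\,\Sigma_0^{-1}\partial_k\Sigma_0)\to\frac1{2\pi}\iint\frac{\partial_if_0\,\partial_kf_0}{f_0^2},\qquad\frac1n\|\Sigma_n(\eta,\alpha)-\Sigma_0\|_F^2\to2\pi\iint(f-f_0)^2 .$$

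*Proof.* By Lemma 6.1 we may discard $R$ and approximate $\operatorname{Op}(A)$ by finite sums $\sum_k\chi_{I_k}\mathcal F(a_{k,n})$. Each $a_{k,n}$ is a section $A(u_k,\cdot)$, whose jumps may depend on $n$. It suffices to find the limiting action of $\chi_I$, $\mathcal F(a_n)$ and $\mathcal F(\bar a_n)$.

(i) The map $U_\lambda:L^2(\mathbb R)\to\ell^2(\mathbb Z)$ is a contraction. It preserves inner products in the limit, and $\chi_IU_\lambda\phi\sim U_\lambda(1_I\phi)$.

Suppose $a_n$ is uniformly bounded, and that $a_n(\lambda+x/n)$ tends to $a_-$ for $x<s$ and to $a_+$ for $x>s$. Take $\phi$ whose Fourier transform $\widehat\phi$ is smooth, with compact support avoiding $s$. Then $U_\lambda\phi\sim(n^{-1/2}e^{i\lambda t}\phi(t/n))_t$. By Poisson summation, the latter sequence has transform $\sqrt n\,\widehat\phi(n(\omega-\lambda))$ for $|\omega-\lambda|\le\pi$ and large $n$. Dominated convergence gives
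$$\mathcal F(a_n)U_\lambda\phi\sim U_\lambda\{a_-\Pi_s+a_+(I-\Pi_s)\}\phi,$$
and density extends this to all $\phi$.

Thus $\Sigma_hU_\lambda\phi\sim U_\lambda K\phi$. This argument does not use condition (ii), and it allows $\lambda$ to vary with $n$. Condition (ii) now gives $K\ge cI$ and the relation for inverses.

The same transform formula shows that the spectral mass of $U_\lambda\phi$ concentrates at $\lambda$. This gives both orthogonality statements, since by (3.2) and condition (v) the spectral mass of $X_n'$ has no limiting atom at $\lambda$.

(ii) Let $x_n=X_n'b$ and $M_b=b^{\rm t}Mb$ for a real $b$. For finite sums $\sigma=\sum_k\phi_k(u)e^{ik\omega}$ with continuous $\phi_k$, put $\mathcal V\sigma=\operatorname{Op}(\sigma)x_n$. By (3.2),
$$\langle\mathcal V\sigma,\mathcal V\sigma'\rangle\to\iint\bar\sigma\sigma'\,dM_b .$$
End effects vanish because the time marginal has no atoms. Bounded sequences modulo $\sim$ form a Banach space, so $\mathcal V$ extends to $L^2(M_b)$ with the same limiting inner products.

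For a trigonometric polynomial $P$ and a finite sum $\sigma$, we have $\mathcal F(P)\mathcal V\sigma\sim\mathcal V(P\sigma)$. The measures $|\widehat{\mathcal V\sigma}|^2d\omega/(2\pi)$ therefore converge weakly to the frequency marginal of $|\sigma|^2M_b$. The section $a=A_0(u,\cdot)$ is continuous almost everywhere for this marginal, and $a_n=a$ outside shrinking neighbourhoods of $\Omega$. Hence
$$|\mathcal F(a_n-P)\mathcal V\sigma|^2\to\iint|a-P|^2|\sigma|^2\,dM_b.\tag{6.3}$$
Approximating $a$ by $P$ gives $\mathcal F(a_n)\mathcal V\sigma\sim\mathcal V(a\sigma)$. Approximating $1_I$ by continuous functions gives, in the same way, $\chi_I\mathcal V\sigma\sim\mathcal V(1_I\sigma)$. Both relations extend to all $\sigma\in L^2(M_b)$.

It follows that $\Sigma_h\mathcal V\sigma\sim\mathcal V(2\pi f_0\sigma)$, and so $\Sigma_h^{-1}x_n\sim\mathcal V\{1/(2\pi f_0)\}$. Polarisation in $b$ proves (ii).

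(iii) Repeat the last argument with $x_n=n^{-1/2}I_n$, the Frobenius inner product, and the measure $du\,d\omega/(2\pi)$. For a finite sum $\sigma$, each column of $\sqrt n\,\mathcal V\sigma$ has a bounded number of bounded entries. The left side of (6.3) is therefore at most $C_\sigma\int|a_n-P|^2\,d\omega$, and no continuity of the section is needed.

At any fixed parameter value, $\Sigma_n$ and $\partial_i\Sigma_n$ thus act through $\mathcal V$ as multiplication by $2\pi f$ and $2\pi\partial_if$. Taking inner products gives both limits. ∎

**Lemma 6.3.** *Suppose Assumption 3.1(i) holds. Let $\Omega_0\subset\mathbb T$ be a finite set, containing $\pi$ and disjoint from the $\pm\mathcal I_j$. Suppose that, for each $\eta$, every $A^j$ is uniformly continuous on $[0,1]$ times each arc of $\mathbb T\setminus\Omega_0$. Then Assumption 3.1(ii) holds.*

*Proof.* Otherwise, along a subsequence, there are parameters $(\eta_n,\alpha_n)\to(\eta,\alpha)$ and unit vectors $x_n$ with $\Sigma_nx_n\to0$. By Lemma 6.1, $\operatorname{Op}(A_n)^*x_n\to0$, where $A_n$ is $A$ at $(\eta,\alpha_n)$.

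Let $\lambda=\lambda^{(n)}$ be one of the break points of $A_n$, that is, a point of $\Omega_0$ or one of the $\pm\alpha_{n,j}$. Let $K$ be the operator (3.3) with $s=0$ and the limiting one-sided values. The proof of Lemma 6.2(i) shows that $\langle U_\lambda K\phi,x_n\rangle\to0$.

The operator $K$ is injective. Indeed, $\langle\phi,K\phi\rangle=0$ forces the Fourier transform of $\bar A_-\phi$, an entire function, to vanish on a half-line. Being self-adjoint, $K$ has dense range, and so
$$\langle U_\lambda\phi,x_n\rangle\to0\quad\text{for all }\phi\in L^2[0,1].\tag{6.4}$$

We obtain a contradiction by showing that (6.4) implies
$$x_n^*\operatorname{Op}(1/\bar A_n)\operatorname{Op}(A_n)^*x_n\to1 .$$
Mollifying on each piece approximates the $A^j$ uniformly, with bounded $\|\cdot\|_V$. By (6.1), we may therefore assume here that they are smooth on the closed pieces.

The $(s,t)$ entry of the matrix in question is then
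$$1_{s=t}+\frac{s-t}{2\pi n}\int e^{i\omega(s-t)}c_n(s/n,t/n,\omega)\,d\omega,\qquad c_n(u,u',\omega)=\frac{\bar A_n(u',\omega)/\bar A_n(u,\omega)-1}{u-u'},$$
where $c_n$ is smooth on each piece. Two integrations by parts express the second term as
$$\frac1n\sum_\lambda e^{i\lambda(s-t)}k_{\lambda,n}(s/n,t/n)+O\Big(\frac1{n(1+|s-t|)}\Big).$$
The functions $k_{\lambda,n}$ converge uniformly to continuous limits. The remainder matrix has norm $O(n^{-1}\log n)$, by its row and column sums. Approximating the limits of $k_{\lambda,n}$ uniformly by finite sums of products, we see from (6.4) that their quadratic forms in $x_n$ tend to zero. ∎

For local parameters $v,v'$, let $d_n(v,v')^2$ be the squared Frobenius distance between the covariance matrices plus the squared distance between the means.

**Lemma 6.4.** *Under Assumption 3.1, $d_n(v,v')\le C|v-v'|$, and $\mathrm E_v|\nabla_vH_n(v)|^k\le C_k$ for every $k$ and almost every $v$. For some $\epsilon>0$,*
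$$\mathrm E_v(dP_{v'}/dP_v)^{1/2}\le e^{-c\,d_n(v,v')^2},\qquad\mathrm E_v(dP_{v'}/dP_v)^{1+\epsilon}\le e^{C\,d_n(v,v')^2}.$$
*In particular, $P_v$ and $P_{v'}$ are mutually contiguous for fixed $v,v'$.*

*Proof.* By Lemma 6.1 and condition (iii), the $v$ derivatives of the covariance and the mean are bounded in Frobenius and Euclidean norm. This gives the first bound. It also shows that each score is a centred polynomial of degree two in Gaussian variables, with bounded variance, and hence with bounded moments of all orders.

Simultaneous diagonalisation reduces the last two expectations to products over pairs $N(0,1)$ and $N(a_i,\rho_i)$. The $\rho_i$ lie in a fixed compact subset of $(0,\infty)$, and $\sum_i\{a_i^2+(\rho_i-1)^2\}$ is comparable to $d_n^2$. For exponent $s$, the factor is
$$\rho^{(1-s)/2}\{s+(1-s)\rho\}^{-1/2}\exp\Big[\frac{s(s-1)a^2}{2\{s+(1-s)\rho\}}\Big].$$
Its logarithm is at most $-c\{a^2+(\rho-1)^2\}$ for $s=\frac12$, and at most $C\{a^2+(\rho-1)^2\}$ for $s=1+\epsilon$ with $\epsilon$ small. ∎

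The passage from such bounds to the tails of a likelihood process follows the method of Ibragimov & Has'minskii (1981).

**Lemma 6.5.** *Under Assumptions 3.1 and 4.1, there are constants $c,C$, not depending on $h^*$, such that for every fixed $v^*=(0,h^*)$, all sufficiently large $n$ and all $x>0$,*
$$P_{v^*}\Big\{\sup_{|v-v^*|\ge x}H_n(v)\ge H_n(v^*)-1\Big\}\le Ce^{-cx}.$$

*Proof.* We first show that
$$d_n(v,v^*)^2\ge c(|b|^2+|h-h^*|)-C.\tag{6.5}$$
A squared Frobenius norm is at most the product of the operator and trace norms. Lemma 6.1 therefore gives
$$d_n((b,h),(b,h'))^2\le C|h-h'|.\tag{6.6}$$
Thus $d_n(v,0)/\sqrt n$ is equicontinuous in $(\eta,\alpha)$. By Lemma 6.2(iii), Assumption 4.1 and compactness, $d_n(v,v^*)^2\ge cn$ for large $n$ outside any fixed neighbourhood of $(\eta_0,\alpha^0)$. This proves (6.5) there, since $|b|^2+|h-h^*|\le Cn$.

For a small neighbourhood, fix $j$. Choose a point $u_0\in(0,1)$ at which all the maps $u\mapsto A^l(u,\cdot\,;\eta_0)$ are continuous in supremum norm, and at which $|A_-|\ne|A_+|$ for $\lambda_j$. Let $I$ be a short interval around $u_0$, containing $N$ sampling times.

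By (6.1), $\chi_I\Sigma_n(\eta,\alpha)\chi_I$ is as close in norm as we wish to the Toeplitz matrix with spectral density $f(u_0,\cdot\,;\eta_0,\alpha)$, once $I$ and the neighbourhood are small and $n$ is large. Between $\lambda_j+h_j/n$ and $\lambda_j+h_j^*/n$, the two such densities for $v$ and $v^*$ differ by at least a fixed amount, with constant sign.

Test the covariance difference on the orthonormal Fourier vectors of length $N$ supported in $I$. For the Toeplitz matrices, this gives Fejér means of the difference of densities. The Fejér kernel has mass $O(1/L)$ outside $[-L/N,L/N]$. For a sufficiently large fixed $L$, every Fourier frequency lying at least $L/N$ inside the interval thus gives a quadratic form of modulus at least $c$. There are at least $c|h_j-h_j^*|-C$ such frequencies. Applying this to each $j$ gives
$$d_n(v,v^*)^2\ge c|h-h^*|-C.$$

Next, $J_n(\eta_0,\alpha^0+h^*/n)\to J(h^*)\ge cI$. Equicontinuity of the first derivatives gives $d_n((b,h^*),v^*)^2\ge c|b|^2$ in a small neighbourhood. Combining this with (6.6) and the preceding bound proves (6.5).

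Now put $L(v)=\exp\{H_n(v)-H_n(v^*)\}$, and partition the local parameter space into boxes $\mathcal B$ with sides between one and two. For $k>d+r$, Morrey's inequality applied to $L^{1/(2k)}$ gives
$$\sup_{\mathcal B}L^{1/2}\le C\int_{\mathcal B}L^{1/2}\,\Xi\,dv,\qquad\Xi=1+|\nabla_vH_n|^k.$$
Two applications of Cauchy–Schwarz, followed by Lemma 6.4 and (6.5), yield
$$\mathrm E_{v^*}(L^{1/2}\Xi)\le(\mathrm E_{v^*}L^{1/2})^{1/2}(\mathrm E_v\Xi^4)^{1/4}\le Ce^{-c|v-v^*|}.$$
Sum over the boxes meeting $\{|v-v^*|\ge x\}$ and apply Markov's inequality. ∎

The last lemma is a variant of Bulinskaya's lemma; see Azaïs & Wschebor (2009, Ch. 6).

**Lemma 6.6.** *Let $F$ be a vector-valued random field with continuously differentiable paths on an open set $O\subset\mathbb R^k$. Suppose $\Pr(|F(x)|\le\epsilon)$ is $O(\epsilon^k)$ locally uniformly in $x$, and $o(\epsilon^k)$ for almost every $x$. Then $F$ almost surely has no zero in $O$.*

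*Proof.* Take an open ball $\mathcal B$ with closure in $O$, and put
$$V_\epsilon=\epsilon^{-k}\operatorname{vol}\{x\in\mathcal B:|F(x)|\le\epsilon\}.$$
Dominated convergence gives $\mathrm EV_\epsilon\to0$. By Fatou's lemma, $\liminf_mV_{1/m}=0$ almost surely. A zero in $\mathcal B$ would make this limit inferior positive, since $F$ is Lipschitz there. Countably many such balls cover $O$. ∎
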